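# Competing Deceivers Can Multiply the Defender's Reserve in Multi-Site Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who learns a single attacker's payoffs can be misled into playing `Maximin`, a strategy she could have found without learning. We show that competition between deceivers can reverse this conclusion. In our model, $n\ge2$ non-colluding attackers operate at separate sites. Each site has enough resident guards that none of its targets is negligible, and all sites share one reserve. The attackers fake their payoffs, and the defender naively optimizes against what she learns.

For any true payoffs, pure $\varepsilon$-equilibria exist, and as $\varepsilon\to0$ all of them give each site the `Maximin` utility it would have with the *entire* reserve. Deception can therefore multiply the value of the reserve by $n$, and no defender policy guarantees more. For attackers with bounded stakes, we extend the guarantee to mixed, Bayesian and correlated equilibria in two settings. In the first, the reserve moves in small indivisible squads. In the second, attackers may fake arbitrary behavior, and a reserve larger than any one site can use is allocated by a near-optimal price rule.

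## 1 Introduction

In a Stackelberg security game (SSG), the defender's optimal strategy depends on attacker payoffs that she rarely knows. She can try to learn them from observed attacks [Letchford *et al.*, 2009; Blum *et al.*, 2014], but the attacker controls this data. Nguyen and Xu [2019] and Gan *et al.* [2019a] studied an attacker who consistently *imitates* false payoffs. Whatever his true payoffs, his best lie is essentially that the game is zero-sum, and the defender ends up playing `Maximin`.

These results concern one attacker who faces the whole defense. An agency that protects several parks, ports or networks often faces a different attacker at each and moves guards between them. Appearing maximally hostile then has a cost, because it draws guards to one's own site. This raises our question:

*What does a learning defender obtain when several attackers deceive her, each in his own interest?*

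### 1.1 Results and Implications

Each site has its own attacker and resident guards, and $K$ reserve guards can be sent anywhere. Let $M_i(k)$ be the `Maximin` utility of site $i$ with $k$ reserve guards. We assume that no target is negligible and that every site can use more guards (Assumption 1).

The defender's `Maximin` utility in the whole game is $\max\{\sum_iM_i(k_i):\sum_ik_i\le K\}$. Theorem 1 shows that in every pure $\varepsilon$-equilibrium among the deceivers, her utility instead approaches
$$\sum_i M_i(K)$$
as $\varepsilon\to0$. The lies and the defender's naive response are those of Nguyen and Xu. Each attacker pretends that guards would be wasted on him, and he can support this claim only by giving the defender more without them. The attackers outbid one another until each concedes what the whole reserve would have taken from him.

Deception can thus be better for the defender than honesty. Even truly zero-sum attackers lie, and a defender with a scarce reserve then earns more than the value of the game.

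Theorem 2 allows randomization, private information and correlation among attackers with bounded stakes, and gives explicit error bounds. It covers an exactly optimizing defender with small indivisible squads. It also covers arbitrary, non-imitative deception when a sufficiently large reserve is allocated by a price rule.

### 1.2 Additional Related Work

Gan *et al.* [2019b] and Birmpas *et al.* [2020] study a single deceptive follower in general Stackelberg games. Known countermeasures have the leader commit to a policy or algorithm designed against manipulation [Gan *et al.*, 2019a; Arunachaleswaran *et al.*, 2025], or exploit the follower's impatience [Haghtalab *et al.*, 2022]. Our defender simply optimizes against what she has learned. Tang and Zeng [2016] study competing bidders who fake their distributions, and show that Myerson's auction then becomes a first-price auction.

The economic force in our result is familiar from menu auctions, where competition can transfer the bidders' surplus to the decision maker [Bernheim and Whinston, 1986; Dixit *et al.*, 1997]. Kleiman and Kilmer [2009] show how an enforcer can reuse a scarce sanction by concentrating threats on offenders. Here the same reuse arises from the attackers' own lies. Menu-auction results do not apply directly, because fake payoffs generate only a restricted family of offers. Lemma 2 handles this restriction.

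We borrow two constructions from Birmpas *et al.*: reports that are zero-sum except at one action, and response rules that cooperate at only one leader strategy. Theorem 2 builds on the extreme-price argument of Feldman *et al.* [2016] for correlated equilibria of first-price auctions.

## 2 Preliminaries and Model

There are $n\ge2$ sites with disjoint targets. We omit the site index when possible. A site has $N\ge2$ targets and $r\ge1$ resident guards. The defender divides a reserve $K>0$ into real amounts $k_i\ge0$. With $k$ reserve guards, a site can use any coverage $\mathbf x\in[0,1]^N$ with $\sum_jx_j\le r+k$.

Each attacker attacks one target at his own site. An attack on $j$ gives
$$U^d_j(x_j)=P^d_j+\Delta_jx_j,\qquad U^a_j(x_j)=R^a_j-(R^a_j-P^a_j)x_j,$$
where $\Delta_j=R^d_j-P^d_j>0$ and $R^a_j>P^a_j$. The defender receives the sum over sites.

We call $U^d_j(x_j)$ the *level* of target $j$. Level $v$ requires coverage $c_j(v)=(v-P^d_j)/\Delta_j$. Each unit of level at $j$ costs the attacker $\rho_j=(R^a_j-P^a_j)/\Delta_j>0$.

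**The deception game.** The attackers know the defender's payoffs. They simultaneously choose *reports*, which are fake payoffs with $\hat R^a_j>\hat P^a_j$, and then behave according to them. Let $\Gamma(\mathbf x)$ be the set of best responses under a report. The defender plays a Strong Stackelberg Equilibrium (SSE) of the reported game. That is, she chooses the coverage, and a target in each site's $\Gamma$, to maximize her total utility. Remaining ties are broken by an arbitrary fixed rule.

A report profile is a *pure $\varepsilon$-equilibrium* if no attacker can raise his true utility by more than $\varepsilon$ by changing his report.

Let $M(k)$ be a site's `Maximin` utility with $r+k$ guards, and let $R=\min_jR^d_j$.

**Assumption 1.** At every site, $\max_jP^d_j\le M(-1)$ and $M(0)<R$.

The first condition says that, even with one resident fewer, no uncovered target is safer than the `Maximin` level. It always holds when a site's penalties are equal. The second condition says that reserve guards are useful. We make this assumption throughout, except in Example 2.

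Put $\sigma=(\sum_j1/\Delta_j)^{-1}$ and $\omega_j=\sigma/\Delta_j$, so that $\sum_j\omega_j=1$. Every real vector $\mathbf x$ with sum $r+k$ satisfies
$$\sum_j\omega_jU^d_j(x_j)=L(k),\qquad\text{where } L(k):=\sum_j\omega_jP^d_j+\sigma(r+k).\tag{1}$$
Hence $M(k)=\min\{L(k),R\}$ for $k\ge-1$, attained by equalizing all levels.

Define $h>0$ by $L(h)=R$, and write $m=M(K)$. For $v\in[M(0),R]$, the attacker's best utility at level $v$ is
$$w(v)=\max_jU^a_j(c_j(v)).$$

## 3 Competitive Imitative Deception

**Theorem 1.** *Under Assumption 1, the following hold for any true attacker payoffs.*

- *A pure $\varepsilon$-equilibrium exists for every $\varepsilon>0$.*
- *For every $\delta>0$ there is an $\varepsilon>0$ such that, in every pure $\varepsilon$-equilibrium and at every site $i$, the defender's utility is within $\delta$ of $M_i(K)$ and the attacker's utility is within $\delta$ of $w_i(M_i(K))$.*

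Each attacker thus obtains the outcome of Nguyen and Xu's theorem for a game in which the whole reserve is devoted to him.

**Corollary 1.** *Suppose also that every attacker's true payoffs are zero-sum.*

- *If $K<\sum_ih_i$, the limiting utility $\sum_iM_i(K)$ strictly exceeds the defender's utility under honest reports.*
- *With identical sites and $K\le h$, the reserve adds $n\sigma K$ under deception and $\sigma K$ under honesty.*
- *No defender policy has an equilibrium giving her more than $\sum_iM_i(K)$.*

*Proof.* Honest reports give her the maximum of $\sum_iM_i(k_i)$ over divisions of the reserve. The first two claims follow from $M=\min\{L,R\}$. Under any policy, attacker $i$ can hold his site to at most $M_i(K)$ by playing honestly. □

**Example 1 (A race between liars).** There are two sites, each with four targets and one resident, and $K=3$. Every target has $R^d=1$, $P^d=0$, $R^a=3$ and $P^a=0$, so levels are capture probabilities. Against honest attackers the defender earns $5/4$, for instance by catching each with probability $5/8$.

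Suppose an attacker claims that his first target is worth $A>3$. With $k$ reserve guards at his site, the SSE catches him with probability
$$1-\frac{3-k}{A+1}.$$
A larger claim makes the reserve look less useful, so the defender sends all of it to the site with the smaller claim. Against an honest rival, claiming $A=4$ lowers one's capture probability to $2/5$. The rival is now caught surely, so he claims $A=5$ and lowers his own to $1/2$. As the claims grow, both probabilities approach $1$. Five guards then achieve what would require eight against honest attackers.

**Example 2 (Failure without Assumption 1).** Keep site 1, let its attacker report honestly, and set $K=2$. Site 2 has one resident, four targets with $(P^d,R^d)=(0,4)$, and a fifth with $(3.1,4)$. Its attacker truly values the fifth most. He reports zero-sum payoffs on the first four and $(\hat R^a,\hat P^a)=(-3,-4)$ on the fifth.

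Site 2 then yields $1+k$ for $k<2$ and $3.1$ for $k=2$, so it receives the whole reserve. Attacker 2 hits his favorite target uncovered, and attacker 1 faces the lowest possible level, $1/4$. This is an exact equilibrium, and the defender earns $3.35<3.75=M_1(2)+M_2(2)$.

### Proof of Theorem 1

An attacker would like to release his reserve guards in exchange for a lower level. The difficulty is that changing his report also changes what the defender could earn by sending him *more* guards. Step 1 finds reports that control this effect. Step 2 derives necessary conditions for equilibrium, and Step 3 shows that they force every attacker to concede.

#### Step 1: A Sufficient Family of Reports

We first recall the water-filling structure of an SSE [Kiekintveld *et al.*, 2009]. Fix a report. For $y>-r$, let $\tau(y)$ be the number for which the coordinates
$$\tilde x_j(y)=\frac{(\hat R^a_j-\tau(y))^+}{\hat R^a_j-\hat P^a_j}$$
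sum to $r+y$. The sum is convex in $\tau$ and strictly decreasing where positive, so $\tau(y)$ is convex and strictly decreasing. The coordinates may exceed $1$. Let $\bar y$ be the first $y$ at which one reaches $1$.

With $k$ reserve guards, $\mathbf x^*=\tilde{\mathbf x}(\min\{k,\bar y\})$ minimizes the attacker's best reported utility. So if $\mathbf x$ is feasible and $j\in\Gamma(\mathbf x)$, then $j\in\Gamma(\mathbf x^*)$ and $x_j\le x^*_j$.

Let $g(k)\ge M(k)$ be the site's SSE utility. Covered targets belong to $\Gamma(\mathbf x^*)$, and uncovered targets have level below $M(0)$. Therefore *$g(k)$ is the highest level in $\mathbf x^*$, and the attacked target attains it.* In particular, $g$ is continuous and nondecreasing.

The defender divides the reserve to maximize $\sum_ig_i(k_i)$. For a given site, let $F(y)$ be her best total at the other sites with $K-y$ reserve guards.

**Line reports.** Fix a target $j$ and put $R'=\min_{l\ne j}R^d_l\ge R$. A *line* is an affine function $\ell$ with slope in $(0,\sigma]$ and $L(0)\le\ell(0)\le R^d_j$. Define $z$ by
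$$\omega_j\ell+(1-\omega_j)z=L.$$
Its slope lies in $[\sigma,\sigma/(1-\omega_j)]$, and $z(0)\le L(0)<R$. Also $z(0)\ge\max_lP^d_l$, because
$$(1-\omega_j)z(0)\ge L(0)-\omega_jR^d_j=L(-1)-\omega_jP^d_j\ge(1-\omega_j)\max_lP^d_l .$$

The *line report* has utilities $-\ell^{-1}\circ U^d_j$ at $j$ and $-z^{-1}\circ U^d_l$ at each $l\neq j$. These are decreasing affine functions of coverage, so the report is valid. For $y\ge0$, its vector $\tilde{\mathbf x}(y)$ has level $\ell(y)$ at $j$ and level $z(y)$ elsewhere.

Call $y\in[0,K]$ *attainable* if $\ell(y)\le R^d_j$ and $z(y)\le R'$. Facing a line report, the defender chooses an attainable $y$ and one of two branches to maximize her total:

- On the *first branch*, $j$ is attacked and the option is worth $\ell(y)+F(y)$.
- On the *second branch*, another target is attacked and the option is worth $z(y)+F(y)$.

Call a line *low* if $\ell(h)\le R$. For a low line, every attainable $y$ has $\ell(y)\le R$. Otherwise $y>h$ and $z(y)\ge\ell(y)>R$, so every level would exceed $R$.

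**Lemma 1.** *For every target $j$ and $\eta>0$, there is a report under which, for every $k\in[0,K]$, target $j$ is attacked at a level in $[m,m+\eta]$.*

*Proof.* If $R^d_j\le m+\eta$, report that $j$ is dominant. A resident then covers it fully.

Otherwise use a line with $m<\ell(0)<\ell(K)\le m+\eta$. Let $y$ be attainable. If $y\le h$, then $\ell(y)>m\ge L(y)$, so $\ell(y)>z(y)$. If $y>h$, then $m=R<R^d_j$, so $z(y)\le R'=m<\ell(y)$. In both cases the first branch is strictly better. □

The first part of Theorem 1 follows. Let each attacker use Lemma 1 with a target attaining $w_i(m_i)$. If attacker $i$ deviates, the defender can still earn at least $\sum_lm_l$ by sending him the whole reserve. Every other site $l$ yields at most $m_l+\eta$, so his level is at least $m_i-(n-1)\eta$. He gains at most $n\eta\max_j\rho_j$, which is below $\varepsilon$ for small $\eta$.

The next lemma says that any outcome below level $R$ lies on a line report that makes additional guards no more attractive.

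**Lemma 2.** *Suppose that, under some report and with $k$ reserve guards, target $j$ is attacked at level $v=g(k)<R$. Then there is a low line $\ell$ for $j$ with $\ell(k)=v$ such that every $y\ge0$ with $\ell(y)\le R$ satisfies*
$$g(y)\ge\min\{z(y),R'\},\qquad\text{and}\qquad g(y)\ge\ell(y)\ \text{ if } y\ge k.$$

*Proof.* Since $v<R$, we have $k<\bar y$, $L(k)\le v$ and $k<h$. If $v=L(k)$, take $\ell=z=L$ and use $g\ge M$.

Now let $v>L(k)$. The function $p(y)=U^d_j(\tilde x_j(y))$ is concave and strictly increasing on $[k,\infty)$, and $p(k)=v$. Let $y^\circ$ be the first point of $(k,h)$ where $p=L$, or $y^\circ=h$ if there is none. Let $\ell$ pass through $(k,v)$ and $(y^\circ,L(y^\circ))$. Its slope is in $(0,\sigma)$. It lies above $L$ before $y^\circ$ and below $L$ afterwards, so it is a low line.

For $y\le y^\circ$ we have $z(y)\le L(y)=M(y)\le g(y)$. If also $y\ge k$, concavity gives $p(y)\ge\ell(y)$, and hence $g(y)\ge\min\{p(y),R\}\ge\ell(y)$.

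Finally let $y>y^\circ$ with $\ell(y)\le R$. Then $y^\circ<h$, so $p$ and $\ell$ agree at $k$ and $y^\circ$. Concavity gives $p(y)\le\ell(y)$. By (1), some other target has level at least $z(y)$ in $\tilde{\mathbf x}(y)$. There are two cases:

- If $y\le\bar y$, then $g(y)\ge z(y)$.
- If $y>\bar y$, then $p(\bar y)<p(y)\le R$. So the target fully covered at $\bar y$ is not $j$, and $g(y)\ge R'$.

In both cases $g(y)\ge\min\{z(y),R'\}\ge\ell(y)$. □

#### Step 2: Necessary Conditions for Equilibrium

Take any sequence of pure $\varepsilon$-equilibria with $\varepsilon\to0$. Let $k_i$ and $v_i=g_i(k_i)$ be the allocations and levels. Assign idle guards arbitrarily, so that $\sum_ik_i=K$. With $W=\sum_iv_i$, every site satisfies
$$g(y)+F(y)\le W=v+F(k)\qquad\text{for all }y\in[0,K].\tag{2}$$
Pass to a subsequence on which the attacked targets are fixed and all $k_i$ and $v_i$ converge. Limits and $o(1)$ terms refer to this sequence.

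Along it, no attacker can lower the level of his attacked target by a fixed positive amount while still attacking it. Lemma 1 therefore gives $\lim v\le m$. Say that an attacker *concedes* if $\lim v=m$ and *resists* otherwise.

For each resisting attacker take the line of Lemma 2, and pass to a subsequence on which these lines converge. Let $a\ge0$ be the limiting slope. Call the attacker *flat* if $a=0$.

**Lemma 3.**

- *(a) If an attacker concedes or is flat, then $F(0)\le F(k)+o(1)$.*
- *(b) If he resists with $a>0$, then no fixed $\gamma\in(0,\lim k)$ satisfies $F(k-\gamma)\ge F(k)+a\gamma-o(1)$.*
- *(c) If he is flat, there are points $y\in[0,K]$ with $\min\{z(y),R'\}+F(y)\ge W-o(1)$.*

*Proof.* All deviations below are line reports for the currently attacked target $j$.

*Conceding attackers.* Suppose $F(0)\ge F(k)+c$ infinitely often, for some $c>0$. Put $b=\min\{K,h\}$. Deviate to the low line $m-\theta(b-y)$, where $\theta\in(0,\sigma)$ is fixed and $\theta b<c/4$.

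The option $y=0$ is eventually worth more than $W+c/2$. Every attainable $y$ lies in $[0,b]$ and yields a level of at most $m=M(y)+\sigma(b-y)$. By (2), it is worth at most $W+\sigma(b-y)$. The chosen $y$ therefore has $b-y\ge c/(2\sigma)$, and there the first branch is strictly better. So $j$ is attacked at level at most $m-\theta c/(2\sigma)$, a contradiction.

*Resisting attackers.* Define
$$A=\max_{0\le y\le k}\,[\ell(y)+F(y)],\qquad B=\max_{y\in[0,K]:\ \ell(y)\le R}\,[\min\{z(y),R'\}+F(y)].$$
By Lemma 2 and (2), $B\le W\le A$.

Consider $\ell^\theta=\ell+\theta(R-\ell)$ for a fixed $\theta$ near $0$. For $\theta>0$ it is a low line. It is also a low line for small $\theta<0$ if $\lim\ell(0)>L(0)$, because then $a<\sigma$.

Under $\ell^\theta$, every attainable $y$ has $\ell(y)\le R$. Every $y\le k$ is attainable when $|\theta|$ is small, since $z\le\ell\le v$ there and $\lim v<R$. Moreover:

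- A first-branch option is worth $\ell(y)+F(y)+\theta(R-\ell(y))$, and $\ell(y)+F(y)\le W$ when $y\ge k$.
- A second-branch option is worth at most $B$ if $\theta>0$, and at most $B+O(|\theta|)$ if $\theta<0$.

We claim that $A=W+o(1)$, and that $B=W-o(1)$ if the attacker is flat.

First suppose $\lim\ell(0)=L(0)$. The function $\ell-L$ is nonnegative and nonincreasing on $[0,k]$, so $\ell-z=o(1)$ there. Thus $A\le B+o(1)$, which gives both claims.

Otherwise negative $\theta$ is available. If $A\ge W+c$ infinitely often, then a small fixed $\theta<0$ makes the defender choose the first branch with $y\le k$. The level falls by at least $|\theta|(R-v)$, a contradiction.

If the attacker is flat and $B\le W-c$ infinitely often, a small fixed $\theta<0$ again makes her choose the first branch. Since $\ell=v+o(1)$ on all of $[0,K]$, the level falls by $|\theta|(R-v)-o(1)$, again a contradiction. This proves the claim.

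The claim gives (c). It also gives (a) for flat attackers, since $\ell(0)+F(0)\le A$ and $\ell(0)=v-o(1)$.

For (b), suppose such a $\gamma$ exists, and put $y_0=k-\gamma$. Then $\ell(y_0)+F(y_0)\ge W-o(1)$. For fixed $\theta>0$, the option $y_0$ is worth at least $W+\theta(R-\ell(y_0))-o(1)$, which beats the second branch. By the claim, every first-branch option is worth at most $W+\theta(R-\ell(y))+o(1)$. The chosen $y$ therefore has
$$\ell(y)\le\ell(y_0)+o(1)=v-a\gamma+o(1).$$
For small $\theta$, the new level $\ell^\theta(y)$ is eventually below $v-a\gamma/2$, a contradiction. □

#### Step 3: Every Attacker Concedes

Suppose some resisting attacker has a positive limiting slope, and let site $s$ have the largest such slope $a$. Since $L_s(k_s)\le v_s$ and $\lim v_s<m_s$, we have $\lim k_s<K$. Hence some $i\ne s$ has $\lim k_i>0$.

Move a small fixed amount $\gamma$ from $i$ to $s$. Lemma 2 gives
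$$F_i(k_i-\gamma)\ge F_i(k_i)+a\gamma-o(1).$$
If $i$ concedes or is flat, this contradicts Lemma 3(a). Otherwise it contradicts Lemma 3(b), because his slope is at most $a$.

So every resisting attacker is flat, and Lemma 3(a) holds at every site. Consider any feasible allocations $\mathbf k'$ with total utility $W-o(1)$. They satisfy $g_i(k'_i)\ge W-F_i(0)-o(1)\ge v_i-o(1)$ for every $i$. Since the total is at most $\sum_iv_i$,
$$g_i(k'_i)=v_i+o(1)\qquad\text{for every }i.\tag{3}$$

Now suppose attacker $s$ is flat, and take $y$ from Lemma 3(c). Let $\mathbf k'$ give $y$ to site $s$ and divide all remaining guards optimally among the other sites. Eventually $\ell_s\le R_s$ on $[0,K]$, so Lemma 2 and (2) give
$$W-o(1)\le\min\{z_s(y),R'_s\}+F_s(y)\le g_s(y)+F_s(y)\le W.$$
Thus (3) applies. Since $\lim v_s<R'_s$, we get $z_s(y)=v_s+o(1)$. Flatness gives $\ell_s(y)=v_s+o(1)$ as well, so $L_s(y)=v_s+o(1)$. It follows that $y$ stays bounded away from $K$.

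Along a subsequence, some site $i\neq s$ therefore has $k'_i\ge\gamma$ for a fixed $\gamma>0$. Take $\gamma$ small enough that $z_s(y+\gamma)\le R_s$, and move $\gamma$ guards from $i$ to $s$. By Lemma 2, $g_s(y+\gamma)\ge v_s+\sigma_s\gamma-o(1)$. Together with (3), this gives
$$F_i(0)\ge W-v_i+\sigma_s\gamma-o(1)=F_i(k_i)+\sigma_s\gamma-o(1),$$
contradicting Lemma 3(a).

Hence every attacker concedes. Every sequence of pure $\varepsilon$-equilibria with $\varepsilon\to0$ has such a subsequence, so $v_i\to m_i$ uniformly over these equilibria. Attacker $i$ then earns at most $w_i(m_i)+o(1)$, and by Lemma 1 he earns at least $w_i(m_i)-\varepsilon$. This proves Theorem 1. □

## 4 Randomized and Correlated Deception

We now let the true payoffs and the reports have any joint distribution. It is an *$\varepsilon$-equilibrium* if no attacker gains more than $\varepsilon$ in expectation by replacing his report with a function of his own payoffs and report. This includes mixed and correlated equilibria. It also includes Bayes–Nash equilibria under any information structure in which attackers know their own payoffs. All maps are assumed measurable.

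Scale the defender's payoffs to lie in $[0,1]$, and assume *bounded stakes*: $1\le\rho_j\le\kappa$ for all attackers and targets. We consider two settings.

**Squads.** The reserve consists of $q$ indivisible squads, $1\le q<n$, each with $K<\min_ih_i$ guards. A site receives at most one squad, and its attacker sees whether it does. Reports are fake payoffs, and the defender plays an exact SSE.

**Arbitrary responses.** A report is any rule mapping coverage vectors to targets for which the attacked level $f(\mathbf x)$ is upper semicontinuous. The reserve is divisible, and $K>H:=\max_i(N_i-r_i)$, so $M_i(K)=R_i$. The defender uses the following *price rule*, the standard greedy rule for knapsack problems.

Coverage $\mathbf x$ uses $k(\mathbf x)=(\sum_jx_j-r)^+\le H$ reserve guards. At price $t\ge0$, a site *demands* the maximizers of $f(\mathbf x)-tk(\mathbf x)$. Let $\pi(t)$ be this maximum, and let $d(t)$ be the smallest number of guards demanded. Demands decrease with the price. The smallest demand is right-continuous in $t$, and the largest is left-continuous. The rule is:

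1. Set $\lambda=\min\{t\ge0:\sum_id_i(t)\le K\}$, and give each site its smallest demand at $\lambda$.
2. If $\lambda>0$, switch sites to their largest demands in index order, stopping before the budget would be exceeded.

Ties between coverage vectors are broken lexicographically.

When $\lambda>0$, the largest demands sum to at least $K$, so at least $K-H$ guards are used. The optimal utility is at most $\sum_i\pi_i(\lambda)+\lambda K$. The rule therefore loses at most $\lambda$ times the number of idle guards, which is at most the gain from the next switch. So for every report profile, honest or not, its total over all $n$ sites is within $1$ of optimal.

**Theorem 2.** *Under Assumption 1 and bounded stakes, $\varepsilon$-equilibria exist in both settings for every $\varepsilon>0$. In every $\varepsilon$-equilibrium with $0\le\varepsilon\le1$, the defender's utility $v_i$ at each site satisfies*
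$$\mathbb E\,(M_i(K)-v_i)^+\le C\left(\frac1\alpha+\frac1\beta\right)\varepsilon^{\alpha/(\alpha+\beta)},$$
*with the following constants.*

- *Squads: $C=1$, $\alpha=q\mu/n$ and $\beta=\kappa$, where $\mu=\min_i(M_i(K)-M_i(0))$.*
- *Arbitrary responses: $C=H$, $\alpha=(K-H)/n$ and $\beta=\kappa H$.*

*With arbitrary responses, exact equilibria exist, and each has $v_i=M_i(K)$ almost surely at every site.*

The idea is that attackers who attract guards near the highest possible price can profitably buy them off. This limits how quickly the tail of the price distribution can vanish, and the next lemma then forces the price to be small.

**Lemma 4.** *Let $\lambda\in[0,1/\alpha]$ be random, and let $\varepsilon\in[0,1]$. Suppose that for almost every $t>0$,*
$$\alpha t\Pr[\lambda>t]\le\beta\,\mathbb E(\lambda-t)^++\varepsilon.\tag{4}$$
*Then $\mathbb E\lambda\le(1/\alpha+1/\beta)\,\varepsilon^{\alpha/(\alpha+\beta)}$.*

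*Proof.* The function $Q(t)=\mathbb E(\lambda-t)^+$ is Lipschitz, with $Q'(t)=-\Pr[\lambda>t]$ almost everywhere. By (4), $t^{\beta/\alpha}(\beta Q(t)+\varepsilon)$ is nondecreasing. Since $Q(1/\alpha)=0$, we get $\beta Q(t)\le\varepsilon(\alpha t)^{-\beta/\alpha}$ for $t\le1/\alpha$. Now use $\mathbb E\lambda\le t+Q(t)$ with $\alpha t=\varepsilon^{\alpha/(\alpha+\beta)}$. The case $\varepsilon=0$ follows by taking limits. □

We also use the following observation. Suppose an attacker currently attacks $j$ at level $v$, and a deviation earns him $w(u)$. Since $w(u)\ge U^a_j(c_j(u))$,
$$\text{his gain is at least }\rho_j(v-u).\tag{5}$$

### 4.1 Squads

Let $e_i=g_i(K)-g_i(0)\in[0,1]$, and let $\lambda$ be the $(q+1)$-st largest of these numbers. Every site with $e_i>\lambda$ receives a squad, so $v_i\ge m_i-\lambda$ at every site.

The reports of Lemma 1 have $e_i\le\eta$, so against them a deviator faces a level of at least $m_i-\eta$. Existence follows as in Section 3.

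Fix $t\in(0,1)$. An attacker with $e\le t$ keeps his report. If $e>t$, put $t'=\min\{t,m-M(0)\}\ge\mu t$ and $u=m+\eta-t'$ for a small $\eta>0$. He forms two coverage vectors:

- $\mathbf x^0$ has sum $r$, level $u$ at a target attaining $w(u)$, and equal levels elsewhere.
- $\mathbf x^1$ has sum $r+K$, level $m+\eta$ at a target attaining $w(m)$, and equal levels elsewhere.

The first is feasible as in Step 1, and the second is feasible for small $\eta$ because $K<h$. For small $\eta$ we also have $\mathbf x^0<\mathbf x^1$ in every coordinate. He reports the utility $-(x_j-x^0_j)/(x^1_j-x^0_j)$ at each target $j$. Then $\tilde{\mathbf x}(0)=\mathbf x^0$ and $\tilde{\mathbf x}(K)=\mathbf x^1$. He earns $w(u)$ without a squad and at least $w(m)-\kappa\eta$ with one. His new value of $e$ is $t'\le t$.

We bound each attacker's gain from this unilateral deviation, up to $O(\eta)$.

If $\lambda\le t$, a deviator previously received a squad and earned at most $w(m)$, so he loses nothing.

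If $\lambda>t$, at least $q$ other sites have $e>t$, so a deviator now receives no squad. By (5), each of the $q$ attackers who previously received one gains at least $t'\ge\mu t$. Any other deviator had level at least $\max\{m-\lambda,M(0)\}$, so he loses at most $\kappa(\lambda-t)$.

Sum the $n$ equilibrium conditions and let $\eta\to0$. This gives (4), which is trivial for $t\ge1$. Since $\lambda\le1\le1/\alpha$, Lemma 4 completes the proof. □

### 4.2 Arbitrary Responses

For $u\in[M(0),R]$, choose a target $j(u)$ attaining $w(u)$. Let $\mathbf x(u)$ cover only that target, at level $u$. This needs no reserve guards.

The *safe rule* attacks $j(R)$ at $\mathbf x(R)$ and a lowest-level target everywhere else. The price rule then always selects $\mathbf x(R)$, so the attacker earns $w(R)$. If all other attackers use the safe rule, the price is $0$ whatever he reports, and his level is at least $R$. The safe rules therefore form an exact equilibrium.

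Now take any $\varepsilon$-equilibrium and any $t>0$ with $\Pr[\lambda=t]=0$. Each attacker considers the following deviation.

1. If $\pi(t)\ge R$, he switches to the safe rule.
2. If $\pi(t)<R$ and $d(t)=0$, he keeps his report.
3. If $\pi(t)<R$ and $d(t)>0$, he sets $u=\pi(t)$ and changes his response at the single vector $\mathbf x(u)$ to $j(u)$.

In case 3, every vector using no reserve had $f<u$. The change therefore raises $f$ at one point and preserves upper semicontinuity.

*Suppose $\lambda<t$.* In case 1, $v\ge\pi(\lambda)\ge R$, so he loses nothing. In case 3, $\pi(t')>u$ for every $t'<t$. His demands below $t$ are unchanged, and so is the outcome.

*Suppose $\lambda>t$.* In case 3 the new price is at least $t$, because demands below $t$ are unchanged. Above $t$, he demands only $\mathbf x(u)$. At $t$, he also demands his old maximizers, but none fits in the budget because originally $\sum_id_i(t)>K$. So the defender selects $\mathbf x(u)$.

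In cases 1 and 3 he thus earns $w(u)$ with $u=\min\{\pi(t),R\}$. If he previously received $k$ guards, then
$$v-u\ge\pi(\lambda)+\lambda k-\pi(t)\ge tk-H(\lambda-t).$$
By (5), he gains at least $tk-\kappa H(\lambda-t)$. This bound also holds in case 2, where $k=0$.

At least $K-H$ guards are used whenever $\lambda>0$, so summing the equilibrium conditions gives (4). Moreover, $\lambda k_i\le1$ at every site, so $\lambda\le n/(K-H)=1/\alpha$. Covering all targets shows that $v_i\ge\pi_i(\lambda)\ge R_i-H\lambda$. Lemma 4 now gives the stated bound.

If $\varepsilon=0$, then $v_i\ge R_i$ almost surely. By (5), switching to the safe rule gains at least $\mathbb E(v_i-R_i)$, so $v_i=R_i$ almost surely. □

## 5 Summary

A lone deceiver reduces a learning defender to `Maximin`. Under Assumption 1, deceivers at separate sites compete to avoid her reserve, and in the equilibria studied here every site ends up protected as if it held all of it. This matches the best guarantee any policy could offer, although particular honest attackers may still give her more.

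Theorem 1 concerns pure strategies and gives no explicit convergence rate. Theorem 2 removes both restrictions in its two settings, but mixed equilibria against an exact optimizer with a divisible reserve remain open. Our results also do not cover attackers who collude or share targets.

## References

[Arunachaleswaran *et al.*, 2025] E. R. Arunachaleswaran, N. Collina, and J. Schneider. Learning to play against unknown opponents. arXiv:2412.18297.

[Bernheim and Whinston, 1986] B. D. Bernheim and M. D. Whinston. Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics*, 101(1).

[Birmpas *et al.*, 2020] G. Birmpas, J. Gan, A. Hollender, F. J. Marmolejo-Cossío, N. Rajgopal, and A. A. Voudouris. Optimally deceiving a learning leader in Stackelberg games. In *NeurIPS*.

[Blum *et al.*, 2014] A. Blum, N. Haghtalab, and A. D. Procaccia. Learning optimal commitment to overcome insecurity. In *NeurIPS*.

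[Dixit *et al.*, 1997] A. Dixit, G. M. Grossman, and E. Helpman. Common agency and coordination: General theory and application to government policy making. *Journal of Political Economy*, 105(4).

[Feldman *et al.*, 2016] M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. In *WINE*.

[Gan *et al.*, 2019a] J. Gan, Q. Guo, L. Tran-Thanh, B. An, and M. Wooldridge. Manipulating a learning defender and ways to counteract. In *NeurIPS*.

[Gan *et al.*, 2019b] J. Gan, H. Xu, Q. Guo, L. Tran-Thanh, Z. Rabinovich, and M. Wooldridge. Imitative follower deception in Stackelberg games. In *EC*.

[Haghtalab *et al.*, 2022] N. Haghtalab, T. Lykouris, S. Nietert, and A. Wei. Learning in Stackelberg games with non-myopic agents. In *EC*.

[Kiekintveld *et al.*, 2009] C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*.

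[Kleiman and Kilmer, 2009] M. Kleiman and B. Kilmer. The dynamics of deterrence. *PNAS*, 106(34).

[Letchford *et al.*, 2009] J. Letchford, V. Conitzer, and K. Munagala. Learning and approximating the optimal strategy to commit to. In *SAGT*.

[Nguyen and Xu, 2019] T. Nguyen and H. Xu. Imitative attacker deception in Stackelberg security games. In *IJCAI*.

[Tang and Zeng, 2016] P. Tang and Y. Zeng. How to manipulate truthful prior-dependent mechanisms? arXiv:1606.02409.
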